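# The cost of a finite bandwidth in constrained periodic linear quadratic optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the performance that is lost when the input of a constrained periodic linear quadratic (LQ) problem is restricted to $n$ harmonics. The plant is stable, the excitation and the bounds are fixed bandlimited signals, and a strictly feasible input is assumed to exist. We first show that one quadratic program, with constraints at $n+O(\varepsilon^{-1/2})$ instants, gives an input that is feasible at all times and within $\varepsilon$ of the bandlimited optimum. With $2n+1$ instants, this input is within $O(n^{-2})$ of the optimum over all square integrable inputs. The exponent cannot be improved in general. When the constraints act on the input alone and keep it bounded, we then determine the exact limit of $n^2$ times the loss. It is an explicit sum over the switches of the optimal input and of its multipliers. Singular costs, singular arcs and infinitely many switches are allowed. Finally, we apply the results to DC/AC converters and energy harvesters.

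**Keywords** Fourier series, periodic optimal control, bandlimited, semi-infinite programming, one-sided approximation

## 1 Introduction

Fourier-based methods turn an optimal control problem into a finite-dimensional one by expanding the trajectories in finitely many harmonics [2, 3]. Two errors arise. One comes from enforcing the constraints at finitely many instants, and the other from discarding the higher harmonics.

Moretti, Zaccarian and Blanchini [1] treat the first error for periodic LQ problems. They tighten the constraints by a factor $\alpha<1$ and refine a time grid until feasibility is certified. Their algorithm stops if its iterates are bounded, and its cost tends to the bandlimited optimum as $\alpha\to1$ [1, Propositions 6–8]. They give no bound on the size of the grid, nor on the distance from the optimum without a bandlimit.

More is known about the first error. Tightening the right-hand side is an established tool in semi-infinite programming [4, 5], and discretisation rates are given in [6]. For two-sided bounds, sampling inequalities of Ehlich–Zeller type [7] lead to $O(n\varepsilon^{-1/2})$ instants for accuracy $\varepsilon$. The error can also be removed by passing to semidefinite programming [8].

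Regarding the second error, convergence of basis-function approximations is studied in [9, 10]. Fast convergence of Fourier methods is obtained for smooth solutions [11], and non-periodic trajectories are addressed in [12]. Active constraints, however, usually destroy smoothness. We know of no earlier sharp rate for the class of problems in [1].

This paper makes two contributions, both for fixed bandlimited data and under strict feasibility.

- Theorem 1 replaces the iteration of [1] with one quadratic program (QP) and needs no boundedness hypothesis. The number of instants is the sum $n+O(\varepsilon^{-1/2})$, in place of the product above. A second QP bounds the *unrestricted* optimum from below, with a gap $O(n^{-2})$. State, input and mixed constraints are all covered.
- Theorem 2 gives the exact coefficient of $n^{-2}$ when the constraints confine the input to a bounded, possibly moving, polyhedron and do not involve the state. Nothing is assumed about the structure of the optimal solution.

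Several tools are borrowed. Our filter is Bohman's kernel [13]. Inverting a positive kernel to certify nonnegativity is an idea used for sums of squares [14, 15]. The extremal functions behind Theorem 2 come from the Beurling–Selberg theory developed by Vaaler [16] and Littmann [17]. The closest precursor of that theorem known to us is the classical problem of maximising one coefficient of a bounded trigonometric polynomial [18].

Sect. 2 states the problems. Sects. 3 and 4 prove the two theorems, Sect. 5 applies them, and Sect. 6 concludes.

## 2 Periodic LQ optimisation and its bandlimited restriction

We scale time so that the period is $2\pi$, and consider
$$\dot x=Ax+B(u+d),\tag{1}$$
where $A$ is Hurwitz. Each input $u\in L^2$ determines a unique periodic state $x$, and hence a cost and a slack:
$$J(u)=\int_0^{2\pi}(x^\top Px+u^\top Qu)\,dt,\qquad s=b-g-A_xx-A_uu .$$
Here $P$ and $Q$ are symmetric positive semidefinite, $b\in\mathbb R^l$, and $d,g$ are periodic.

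We write $\mathcal T_n$ for the real, possibly vector-valued, trigonometric polynomials of degree at most $n$. The norm $\|\cdot\|$ is that of $L^2(0,2\pi)$. Vector inequalities are componentwise.

**Problem 1** *Find $J^*=\inf\{J(u):u\in L^2,\ s\ge0\text{ a.e.}\}$.*

**Problem 2** *Find $J_n^*=\inf\{J(u):u\in\mathcal T_n,\ s\ge0\}$.*

These are the first two problems of [1]. The following hypothesis is in force throughout.

**Assumption 1** *For some $n_0$ and $\sigma>0$, we have $d,g\in\mathcal T_{n_0}$, and some $u^0\in\mathcal T_{n_0}$ has slack at least $\sigma$ in every component at all times.*

The letter $C$ denotes constants that may depend on the plant and on these data, but not on $n$ or on the grid.

## 3 Reformulation with finitely many constraints

### 3.1 A positive filter

Bohman's kernel [13] and its Fourier transform are
$$k(z)=\frac{4\pi\cos^2(z/2)}{(\pi^2-z^2)^2},\qquad \hat k(\omega)=(1-|\omega|)\cos\pi\omega+\frac{\sin\pi|\omega|}{\pi}\quad(|\omega|\le1),$$
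with $\hat k=0$ elsewhere. The kernel is an even probability density with second moment $\pi^2$. Moreover, $\hat k>0$ on $(-1,1)$ and $\hat k(\omega)=1-\pi^2\omega^2/2+O(|\omega|^3)$.

For a positive integer $\nu$, define
$$K_\nu f(t)=\int_{\mathbb R}k(z)f(t-z/\nu)\,dz .$$
This operator multiplies harmonic $j$ by $\hat k(j/\nu)$. It preserves nonnegativity, does not increase the $L^2$ norm, maps into $\mathcal T_{\nu-1}$ and is invertible on that space. For a fixed trigonometric polynomial $f$,
$$K_\nu^{\pm1}f=f\pm\frac{\pi^2}{2\nu^2}\ddot f+O(\nu^{-3})\quad\text{uniformly in }t.\tag{2}$$

Let $\nu>n\ge n_0$, $N=n+\nu$, and $t_i=2\pi i/N$ for $i=1,\dots,N$.

**Proposition 1** *If $f\in\mathcal T_n$ is nonnegative at every $t_i$, then $K_\nu f\ge0$ everywhere.*

Indeed, $k_\nu(t)=\sum_j\hat k(j/\nu)e^{\mathrm ijt}$ is nonnegative by Poisson summation. The function $\tau\mapsto k_\nu(t-\tau)f(\tau)$ has degree less than $N$, so its mean equals its grid average. Thus $K_\nu f(t)=N^{-1}\sum_ik_\nu(t-t_i)f(t_i)\ge0$. ∎

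### 3.2 A feasible solution and a two-sided bound

Instead of tightening the bounds uniformly, we amplify each harmonic of the slack before sampling it.

**Problem 3** *Minimise $J(u)$ over $u\in\mathcal T_n$, subject to $(K_\nu^{-1}s)(t_i)\ge0$ for $i=1,\dots,N$.*

This is a convex QP with $lN$ inequalities. We also define $L$ as the value of a second QP: replace $d,g$ with $K_nd,K_ng$, and minimise the resulting cost over $\mathcal T_n$, requiring the resulting slack to be nonnegative at the $t_i$.

**Theorem 1** *Under Assumption 1, there are $C$ and $\nu_0$ such that the following holds for all $n\ge n_0$ and $\nu\ge\max\{n+1,\nu_0\}$. Problem 3 has a minimiser $u_{n,\nu}$. It satisfies the constraints at all times, and*
$$J_n^*\le J(u_{n,\nu})\le J_n^*+C\nu^{-2}.\tag{3}$$
*If also $n\ge\nu_0$, then*
$$L\le J^*\le J_n^*\le J(u_{n,\nu})\le L+Cn^{-2}.\tag{4}$$

To prove the theorem, write
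$$(P^{1/2}x,Q^{1/2}u)=\mathcal Yu+y^\circ,\qquad s=\mathcal Su+s^\circ .$$
The linear operators $\mathcal Y,\mathcal S$ are time invariant, so they commute with $K_\nu$. The data $f^\circ=(y^\circ,s^\circ)$ belong to $\mathcal T_{n_0}$. For other data $f\in\mathcal T_{n_0}$, let $V_n(f)$ be the value of Problem 2 and $V_\infty(f)$ that of Problem 1.

We first show that, for $f,\tilde f$ within $\sigma/4$ of $f^\circ$ in the uniform norm,
$$|V_n(f)-V_n(\tilde f)|\le C\|f-\tilde f\|_\infty,\qquad n_0\le n\le\infty.\tag{5}$$
Put $\vartheta=2\|f-\tilde f\|_\infty/\sigma\le1$. If $u$ is feasible for $f$, then $(1-\vartheta)u+\vartheta u^0$ is feasible for $\tilde f$. The triangle inequality gives $V_n(\tilde f)^{1/2}\le V_n(f)^{1/2}+C\vartheta$. Both values are uniformly bounded because $u^0$ is feasible. Exchanging $f$ and $\tilde f$ proves (5). By (2), we may choose $\nu_0$ so that (5) applies to all the filtered data below.

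Every feasible point of Problem 3 has $s\ge0$, by Proposition 1 applied to $K_\nu^{-1}s$. In the other direction, let $u\in\mathcal T_n$ be feasible for the data $K_\nu^{-1}f^\circ$. Then $K_\nu u$ is feasible for Problem 3, and
$$J(K_\nu u)=\|K_\nu(\mathcal Yu+K_\nu^{-1}y^\circ)\|^2\le\|\mathcal Yu+K_\nu^{-1}y^\circ\|^2 .$$
Hence the value of Problem 3 is at most $V_n(K_\nu^{-1}f^\circ)\le J_n^*+C\nu^{-2}$. A feasible convex QP that is bounded below attains its value [19]. This proves (3).

Applying $K_n$ to a feasible trajectory of Problem 1 gives a feasible point of the second QP, at no greater cost. Hence $L\le J^*$. Applying $K_\nu$ to a feasible point of the second QP and using Proposition 1 gives
$$L\ge V_n(K_\nu K_nf^\circ)\ge J_n^*-Cn^{-2}.$$
Together with (3), this proves (4). ∎

## 4 Exact asymptotic cost of the bandlimit

In this section we add the following hypothesis and put $\beta=b-g$.

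**Assumption 2** *$A_x=0$, and $A_uv\le0$ implies $v=0$.*

The feasible inputs are now uniformly bounded and form a closed convex subset of $L^2$. Problem 1 therefore has a solution $(u^*,x^*)$, with slack $s^*$. Define the switching function $\psi$ by
$$-\dot\lambda=A^\top\lambda+2Px^*,\qquad\lambda\text{ periodic},\qquad\psi=B^\top\lambda .$$
All solutions have the same $Px^*$, and hence the same $\psi$. Since $x^*$ is Lipschitz, so is $\dot\psi$.

At each instant, consider the static problem
$$\varphi(t)=\min\{v^\top Qv+\psi(t)\cdot v:\ A_uv\le\beta(t)\}.$$
Let $U(t)$ be its set of minimisers and $M(t)$ its set of Lagrange multipliers. Both are nonempty polytopes, and they are uniformly bounded by Assumptions 1 and 2. Their widths along the motion of the data are
$$a(t)=\max_{v,v'\in U(t)}\dot\psi(t)\cdot(v-v'),\qquad c(t)=\max_{\eta,\eta'\in M(t)}\dot\beta(t)\cdot(\eta-\eta').$$
Typically $a(t)>0$ at a bang-bang switch, and $c(t)>0$ where one moving bound takes over from another.

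**Theorem 2** *Under Assumptions 1 and 2, the functions $a$ and $c$ vanish outside a countable set and are summable over a period. Moreover,*
$$\boxed{\ \lim_{n\to\infty}n^2(J_n^*-J^*)=\frac{\pi^2}{3}\sum_{t\in[0,2\pi)}a(t)+\frac{\pi^2}{6}\sum_{t\in[0,2\pi)}c(t).\ }\tag{6}$$
*The quantity $n^2(J(u_{n,\nu})-J^*)$ has the same limit whenever $\nu/n\to\infty$, however slowly.*

The last assertion follows from (3) and (6). The constants in (6) come from the following known extremal problems [16, 17], for which Appendix A gives a proof. The spectrum of a function is the support of its distributional Fourier transform.

**Proposition 2** *Let $f$ be real, of polynomial growth, with spectrum in $[-1,1]$.*

1. *If $f(z)\le|z|$ on $\mathbb R$, then $\int(|z|-f)\,dz\ge2\pi^2/3$. Equality holds for $f=zH(z)$, for some odd function $H$ with $|H|\le1$ and spectrum in $[-1,1]$.*
2. *If $f(z)\ge|z|$ on $\mathbb R$, then $\int(f-|z|)\,dz\ge\pi^2/3$. Equality holds for some such function $W$, with $W(z)-|z|$ bounded.*

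### 4.1 Some properties of the unrestricted solution

First-order optimality gives $u^*(t)\in U(t)$ almost everywhere. We modify $u^*$ on a null set so that this holds everywhere, and choose a measurable $\mu(t)\in M(t)$. The Karush–Kuhn–Tucker (KKT) conditions are
$$2Qu^*+\psi+A_u^\top\mu=0,\qquad\mu\ge0,\quad s^*\ge0,\quad\mu\cdot s^*=0.$$
They give two expressions for the pointwise excess cost:
$$\begin{aligned}e_t(v)&=v^\top Qv+\psi(t)\cdot v-\varphi(t)\\&=\mu(t)\cdot(\beta(t)-A_uv)+|Q^{1/2}(v-u^*(t))|^2.\end{aligned}\tag{7}$$
Let $\mathcal G$ be the periodic input-to-state operator of (1) with $d=0$. Expanding the cost and integrating by parts yields
$$J(u)-J^*=\int_0^{2\pi}e_t(u(t))\,dt+\|P^{1/2}\mathcal G(u-u^*)\|^2.\tag{8}$$

Fix an instant, translated to $0$. Let $\bar a$ and $\bar c$ be the midpoints of the intervals $\dot\psi(0)\cdot U(0)$ and $\dot\beta(0)\cdot M(0)$. Their lengths are $a=a(0)$ and $c=c(0)$.

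**Proposition 3** *The function $\varphi$ is Lipschitz. As $t\to0^\pm$, all cluster points of $(u^*(t),\mu(t))$ lie in $U(0)\times M(0)$, and*
$$\dot\psi(0)\cdot u^*(t)\to\bar a\mp\frac a2,\qquad\dot\beta(0)\cdot\mu(t)\to\bar c\mp\frac c2,$$
$$\varphi(t)=\varphi(0)+(\bar a-\bar c)t+\tfrac12(c-a)|t|+o(t).$$

To prove this, put $\Delta\psi=\psi(t)-\psi(0)$ and $\Delta\beta=\beta(t)-\beta(0)$. For any $(v,\eta)\in U(0)\times M(0)$, the saddle-point inequalities of the Lagrangian give
$$\Delta\psi\cdot u^*(t)-\Delta\beta\cdot\eta\ \le\ \varphi(t)-\varphi(0)\ \le\ \Delta\psi\cdot v-\Delta\beta\cdot\mu(t).\tag{9}$$
Thus $\varphi$ is Lipschitz. Cluster points lie in $U(0)\times M(0)$ because the KKT conditions pass to the limit.

Compare the outer terms of (9) and divide by $t$. Each cluster point from the right minimises $\dot\psi(0)\cdot v+\dot\beta(0)\cdot\eta$ over this product set, so it minimises both terms separately. Cluster points from the left maximise them. This proves the two limits. Inserting these extremal pairs into (9) gives the expansion. ∎

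Choose $v_0$ in the relative interior of $U(0)$ and put $\gamma=2Qv_0+\psi(0)$. Both $Q^{1/2}(v-v_0)$ and $\gamma\cdot(v-v_0)$ vanish for $v\in U(0)$. Define
$$F(v)=\bar a-\dot\psi(0)\cdot v,\qquad G_n(z,v)=n\gamma\cdot(v-v_0)+\bar cz .$$
Proposition 3 and the first line of (7) give
$$ne_{z/n}(v)=\Big[\frac a2|z|-zF(v)\Big]+\Big[G_n(z,v)-\frac c2|z|\Big]+n|Q^{1/2}(v-v_0)|^2+o(1).\tag{10}$$
For bounded $v$, the remainder tends to zero locally uniformly in $z$, and its modulus is at most $C|z|$ for all $z$.

For each $\eta\in M(0)$ we have $\gamma\cdot(v-v_0)=\eta\cdot(\beta(0)-A_uv)$. Consequently,
$$A_uv\le\beta(z/n)\quad\Longrightarrow\quad G_n(z,v)\ge\frac c2|z|-C\min\{|z|,z^2/n\}.\tag{11}$$

The next result shows that the individual switches account for the whole second-order effect of a time shift on complementarity. It is what allows us to avoid assumptions on the switching structure. Put
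$$q=Q^{1/2}u^*,\qquad\rho(h)=\int_0^{2\pi}\mu(t)\cdot\big(s^*(t+h)+s^*(t-h)\big)\,dt .$$

**Proposition 4** *The function $q$ belongs to the periodic Sobolev space $H^1$, and $\Sigma=\sum_t(a(t)+c(t))$ is finite. Moreover, $0\le\rho(h)\le Ch^2$, and $\rho(h)/h^2\to\Sigma$ as $h\to0$.*

Let $\theta=(\psi,\beta)$ and $\zeta=(u^*,\mu)$. Subtracting the KKT conditions at $t$ and $t+h$ gives
$$\begin{aligned}&\mu(t)\cdot s^*(t+h)+\mu(t+h)\cdot s^*(t)+2|q(t+h)-q(t)|^2\\&\qquad=-(\theta(t+h)-\theta(t))\cdot(\zeta(t+h)-\zeta(t)).\end{aligned}\tag{12}$$
After integration over a period, this becomes
$$\rho(h)+2\|q(\cdot+h)-q\|^2=\int\zeta(t)\cdot\big(\theta(t+h)-2\theta(t)+\theta(t-h)\big)\,dt .$$
The right-hand side is $O(h^2)$. Hence $\rho(h)\le Ch^2$, $q\in H^1$, and
$$\lim_{h\to0}\frac{\rho(h)}{h^2}=\int(\ddot\theta\cdot\zeta-2|\dot q|^2)\,dt.\tag{13}$$

To evaluate this integral, consider $w=\dot\theta\cdot\zeta$. Multiply (12) by a smooth periodic function $\phi\ge0$, integrate, divide by $h^2$ and let $h\to0$. We obtain
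$$\int(w\dot\phi+\phi\,\ddot\theta\cdot\zeta)\,dt\ge0 .$$
The distributional derivative $Dw$ is therefore a measure, so $w$ agrees almost everywhere with a function of bounded variation. By Proposition 3, its jump at $t$ is $-a(t)-c(t)$. In particular, $\Sigma<\infty$.

We next find the absolutely continuous part of $Dw$. For $I\subseteq\{1,\dots,l\}$, let $A_I$ consist of the corresponding rows of $A_u$. Let $E_I$ be the set of instants at which the active set of $u^*$ is $I$. With $+$ denoting the pseudoinverse, put
$$\Gamma_I=\begin{bmatrix}2Q&A_I^\top\\A_I&0\end{bmatrix},\qquad r_I=\begin{bmatrix}-\psi\\\beta_I\end{bmatrix},\qquad\zeta^I=(u^I,\mu^I)=\Gamma_I^+r_I .$$
We extend $\mu^I$ by zeros outside $I$.

On $E_I$, the pair $\zeta$ solves the linear system with matrix $\Gamma_I$ and right-hand side $r_I$. Thus $r_I$ lies in the range of $\Gamma_I$, and $\zeta-\zeta^I$ lies in its kernel. A Lipschitz function has zero derivative almost everywhere on its zero set. Applying this twice to the projection of $r_I$ onto the kernel gives
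$$\dot r_I,\ \ddot r_I\in\operatorname{range}\Gamma_I\quad\text{a.e. on }E_I.\tag{14}$$
The kernel is the product $(\ker Q\cap\ker A_I)\times\ker A_I^\top$, and each factor is orthogonal to the range. Hence, almost everywhere on $E_I$,
$$q=Q^{1/2}u^I,\qquad w=w^I:=\dot\theta\cdot\zeta^I,\qquad\ddot\theta\cdot\zeta=\ddot\theta\cdot\zeta^I .$$
There we also have $\Gamma_I\dot\zeta^I=\dot r_I$, which gives $\dot\theta\cdot\dot\zeta^I=-2|Q^{1/2}\dot u^I|^2=-2|\dot q|^2$. The absolutely continuous part of $Dw$ therefore has density $\ddot\theta\cdot\zeta-2|\dot q|^2$.

Finally, away from its jumps, the precise representative of $w$ equals one of the finitely many Lipschitz functions $w^I$. The Cantor part of the derivative of a function of bounded variation vanishes on each level set of its precise representative [20, Proposition 3.92]. Applying this to each $w-w^I$ shows that $Dw$ has no Cantor part. Since $Dw$ has total mass zero on the circle, the integral in (13) equals $\Sigma$. ∎

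### 4.2 Lower bound

Take feasible $u_n\in\mathcal T_n$ with $J(u_n)\le J_n^*+n^{-3}$, along a subsequence realising $\liminf n^2(J_n^*-J^*)$. Fix an instant, translated to $0$, and put
$$v_n(z)=u_n(z/n),\qquad g_n(z)=G_n(z,v_n(z)).$$
Both functions have spectrum in $[-1,1]$, and $v_n$ is uniformly bounded.

By (4) and (8), the nonnegative function $ne_{z/n}(v_n(z))$ has a uniformly bounded integral over its period $2\pi n$. From (10) and (11),
$$|g_n(z)|\le C|z|+ne_{z/n}(v_n(z)),\qquad\text{so}\qquad\int_y^{y+1}|g_n|\,dz\le C(1+|y|).$$
Convolution with a fixed Schwartz function whose transform equals $1$ near $[-1,1]$ reproduces $g_n$ and $v_n$. Hence $g_n$ and $g_n'$ are $O(1+|z|)$ and $v_n'$ is bounded, uniformly in $n$. Along a further subsequence, $g_n$ and $v_n$ converge locally uniformly to functions $g_\infty$ and $v_\infty$ with spectrum in $[-1,1]$.

By (11), $g_\infty\ge c|z|/2$. The values of $v_\infty$ are feasible at time $0$, and the integral of $e_{z/n}(v_n(z))$ over each bounded interval tends to zero. Thus $v_\infty(z)\in U(0)$, which gives $zF(v_\infty(z))\le a|z|/2$.

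We apply Proposition 2 to the limits of the two brackets in (10). This yields
$$\lim_{R\to\infty}\ \liminf_n\ n^2\int_{|t|\le R/n}e_t(u_n(t))\,dt\ge\frac{\pi^2}3a+\frac{\pi^2}6c .$$
For any finite set of instants we can use a common subsequence, and the windows are eventually disjoint. All other contributions to (8) are nonnegative. Exhausting the instants where $a+c>0$ proves the lower bound in (6).

### 4.3 Upper bound

We first filter the whole optimal input, and then improve the result near the switches.

**Proposition 5** *For large $n$ there are feasible inputs $\bar u_n\in\mathcal T_n$ such that*
$$\|\bar u_n-K_nu^*\|_\infty=O(n^{-2}),\qquad\|\mathcal G(\bar u_n-u^*)\|=o(n^{-1}),$$
$$n^2\int_0^{2\pi}e_t(\bar u_n(t))\,dt\to\frac{\pi^2}2\Sigma .$$

To prove this, put $\beta^\sharp=K_n^{-1}\beta$. For $t\in E_I$, let $u^\sharp(t)$ be the Euclidean projection of
$$u^*(t)+A_I^+(\beta^\sharp-\beta)_I(t)\tag{15}$$
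onto $\{v:A_uv\le\beta^\sharp(t)\}$. This set is nonempty for large $n$, by Assumption 1. Put $s^\sharp=\beta^\sharp-A_uu^\sharp$ and $\bar u_n=K_nu^\sharp$. The slack of $\bar u_n$ is $K_ns^\sharp\ge0$.

Hoffman's bound [21] states that the distance to a nonempty polyhedron is at most a constant times the constraint violation, with a constant that depends only on the matrix. With (2), it shows that $u^\sharp-u^*$ and $s^\sharp-s^*$ are uniformly $O(n^{-2})$. This gives the first assertion.

For almost every $t\in E_I$, (14) gives $\ddot\beta_I(t)\in\operatorname{range}A_I$. By (2), the slack of (15) relative to $\beta^\sharp$ is then $O(n^{-3})$ on $I$. It is positive outside $I$ for large $n$. Hoffman's bound gives $n^2s^\sharp_I(t)\to0$, and dominated convergence gives $\int\mu\cdot(s^\sharp-s^*)=o(n^{-2})$.

The operator $K_n$ is self-adjoint, and $K_n\mu\to\mu$ in $L^1$. Using Proposition 4, we obtain
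$$\begin{aligned}\int\mu\cdot K_ns^\sharp&=\int\mu\cdot K_ns^*+o(n^{-2})\\&=\frac12\int_{\mathbb R}k(z)\rho(z/n)\,dz+o(n^{-2})=\frac{\pi^2\Sigma}{2n^2}+o(n^{-2}).\end{aligned}$$
Finally, $\|K_nf-f\|=o(1/n)$ for every $f\in H^1$, by Parseval's identity and $|1-\hat k(\omega)|\le C\min\{1,\omega^2\}$. Applying this to $q$ and $\mathcal Gu^*$, and using (7), completes the proof. ∎

We need to know how much of this excess is located near a given instant, again translated to $0$. Proposition 3 gives $F(\bar u_n(z/n))\to\frac a2(k*\operatorname{sgn})(z)$. Convolving inequality (11) for $u^*$ with $k$ gives a lower bound on $G_n$. Hence (10) yields
$$\liminf_n ne_{z/n}(\bar u_n(z/n))\ge D_0(z),\tag{16}$$
where
$$D_0(z)=\frac a2\big(|z|-z(k*\operatorname{sgn})(z)\big)+\frac c2\big((k*|\cdot|)(z)-|z|\big).$$
Both expressions in large parentheses are nonnegative. By Fubini's theorem, each integrates to the second moment of $k$. Thus $\int D_0=\pi^2(a+c)/2$.

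Now fix a finite set $Z$ of instants and two parameters $\delta,\varepsilon\in(0,1)$. Fix an even Schwartz function $\chi$ with $0\le\chi\le1$, $\chi(0)=1$ and spectrum in $[-1,1]$. Put $\chi_n(t)=\chi(\delta nt)$. We describe the correction at one instant of $Z$, translated to $0$. Limits in $n$ are taken with $Z,\delta,\varepsilon$ fixed. Constants $C$ may depend on $Z$, but not on $\delta$ or $\varepsilon$.

*Step 1: a local input.* Consider the $\chi_n$-weighted mean of $u^*$ over the half-line $\pm t>0$. Let $u_\pm$ be its projection onto the face
$$\{v\in U(0):F(v)=\pm a/2\}.$$
By Proposition 3, the mean and its projection differ by $o(1)$. Put $\tilde u_\pm=(1-\varepsilon)u_\pm+\varepsilon v_0$.

Let $I$ be the active set of $v_0$. These constraints are active on all of $U(0)$. Choose $v_\pm$ to minimise $\gamma\cdot v$ subject to $A_Iv\le\pm\dot\beta_I(0)$. The dual feasible set is the nonempty polytope $M(0)$, so the minima exist and
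$$\gamma\cdot v_\pm=\mp\bar c+c/2 .$$
With $z=nt$ and $\kappa=\|\ddot\beta\|_\infty/\sigma$, define on $\mathbb R$
$$\begin{aligned}u^{\rm loc}(t)={}&\frac{1+H(z)}2\tilde u_++\frac{1-H(z)}2\tilde u_-\\&+\frac{W(z)+z}{2n}v_++\frac{W(z)-z}{2n}v_-+\kappa t^2(u^0(0)-v_0).\end{aligned}$$
Since $W(z)\pm z\ge0$, we have
$$A_Iu^{\rm loc}(t)\le\beta_I(0)+t\dot\beta_I(0)-\kappa\sigma t^2\le\beta_I(t).$$
Since $|H|\le1$, the slack of each other constraint is at least $\varepsilon$ times its positive slack at $v_0$, minus $C(|t|+t^2+1/n)$. Therefore $u^{\rm loc}$ is feasible on some fixed interval $|t|\le\tau$, for all large $n$. We take $\tau$ small enough that the intervals around the instants of $Z$ are disjoint.

At $v=u^{\rm loc}(z/n)$ we have
$$G_n(z,v)=\frac c2W(z)+o(1),\qquad\Big|F(v)-\frac a2H(z)\Big|\le\varepsilon a+o(1),$$
and the quadratic term of (10) tends to zero. Hence
$$\limsup_n ne_{z/n}(u^{\rm loc}(z/n))\le D_1(z)+\varepsilon a|z|,\tag{17}$$
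where
$$D_1(z)=\frac a2(|z|-zH(z))+\frac c2(W(z)-|z|),\qquad\int D_1=\frac{\pi^2}3a+\frac{\pi^2}6c .$$
The sequence in (17) is bounded by $C(1+z^2)$ for $|z|\le n\tau$.

*Step 2: gluing.* The function
$$\Delta_n=\chi_n\,(u^{\rm loc}-\bar u_n)$$
decays rapidly and has spectrum in $[-(1+\delta)n,(1+\delta)n]$. Its $2\pi$-periodisation $\Delta_n^{\rm per}$ is therefore a trigonometric polynomial of degree at most $n'=\lfloor(1+\delta)n\rfloor$. We add these corrections to $\bar u_n$, one for each instant of $Z$.

Up to a uniform error $O(n^{-3})$, the result equals $(1-\chi_n)\bar u_n+\chi_nu^{\rm loc}$ on each chosen interval, and $\bar u_n$ elsewhere. These values are feasible. Mixing with $u^0$, with weight $O(n^{-3})$, thus gives an exactly feasible $u_n\in\mathcal T_{n'}$.

We now use convexity of $e_t$, Proposition 5, Fatou's lemma with (16), and the dominated bound (17). They give
$$\limsup_n n^2\int e_t(u_n)\,dt\le\frac{\pi^2}2\Sigma+\sum_Z\int\chi(\delta z)(D_1-D_0)\,dz+\frac{C\varepsilon}{\delta^2}.\tag{18}$$

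*Step 3: the state term.* Put $m_{n,j}=n\int_{\mathbb R}\Delta_n(t)e^{-\mathrm ijt}dt$. These vectors are bounded uniformly in $n$ and $j$, and $m_{n,j}-m_{n,0}\to0$ for each fixed $j$. The transfer function of $\mathcal G$ is $O(1/(1+|j|))$ at harmonic $j$. Parseval's identity and dominated convergence give
$$\limsup_n n\|\mathcal G\Delta_n^{\rm per}\|\le C\limsup_n|m_{n,0}| .$$
Since $H$ is odd and $\chi$ is even, the choice of $u_\pm$ gives
$$n\Big|\int\chi_n(u^{\rm loc}-u^*)\,dt\Big|\le\frac{C\varepsilon}\delta+o(1).$$
By Taylor's formula and the finite second moment of $k$,
$$n\Big|\int\chi_n(u^*-K_nu^*)\,dt\Big|\le C\|\chi(\delta\,\cdot)-k*\chi(\delta\,\cdot)\|_{L^1(\mathbb R)}\le C\delta .$$
Together with Proposition 5, these estimates imply
$$\limsup_n n\|\mathcal G(u_n-u^*)\|\le C(\delta+\varepsilon/\delta).\tag{19}$$

*Step 4: passage to the limit.* Equations (8), (18) and (19) bound $\limsup n^2(J_{n'}^*-J^*)$. Since $J_n^*$ is nonincreasing, the same bound multiplied by $(1+\delta)^2$ applies to $\limsup n^2(J_n^*-J^*)$. Letting first $\varepsilon\to0$ and then $\delta\to0$ gives
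$$\limsup_n n^2(J_n^*-J^*)\le\sum_{t\in Z}\Big(\frac{\pi^2}3a(t)+\frac{\pi^2}6c(t)\Big)+\frac{\pi^2}2\sum_{t\notin Z}(a(t)+c(t)).$$
The last sum can be made arbitrarily small because $\Sigma<\infty$. This completes the proof of Theorem 2. ∎

## 5 Case studies

### 5.1 Case study 1 – Voltage tracking in an inverter

The inverter problem of [1] minimises $\int(v-v_r)^2dt$ subject to
$$\gamma_1\ddot v+\gamma_2\dot v+v=u,\qquad|u|\le\bar u,$$
with $\gamma_1,\gamma_2,\bar u>0$. For a bandlimited reference $v_r$, both assumptions hold in tracking-error coordinates, with $u^0=0$. The switching function is the periodic solution of
$$\gamma_1\ddot\psi-\gamma_2\dot\psi+\psi=2(v^*-v_r).$$
The bounds are constant, so $c=0$. The set $U(t)$ is $[-\bar u,\bar u]$ at the zeros of $\psi$ and a single point elsewhere. Hence
$$\lim_n n^2(J_n^*-J^*)=\frac{2\pi^2\bar u}{3}\sum_{\psi(t)=0}|\dot\psi(t)| .$$
If $v_r=\bar v\cos t$ and $\bar v/\bar u$ is large, then $\psi/\bar v$ is $C^1$-close to a nonzero sinusoid. The limit is then positive, so no method using $n$ harmonics can improve the exponent in (4).

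### 5.2 Case study 2 – Crossing bounds with a strictly convex cost

Take $P=0$, $Q=1$ and the constraints $2\pm\cos t\le u\le4$. The solution $u^*=2+|\cos t|$ is continuous, and $a=0$.

At each of the two zeros of $\cos t$, the multipliers of the lower bounds are the nonnegative pairs with sum $4$. This gives $c=8$ at both instants, so
$$J_n^*-J^*\sim\frac{8\pi^2}{3n^2}.$$
The exponent in (4) is therefore sharp for strictly convex costs as well.

### 5.3 Case study 3 – Energy harvester

For the harvester of [1] with sinusoidal excitation and only a force bound, Theorem 2 applies directly. With only a displacement bound, Assumption 2 fails, but the order of the loss can be found explicitly.

By [1, Proposition 1], the problem reduces to minimising $\int(\dot\xi-\dot r)^2dt$ over displacements $|\xi|\le\bar\xi$, where $r=\bar r\sin t$. The input belongs to $\mathcal T_n$ exactly when $\xi$ does.

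**Proposition 6** *If $\bar r>\bar\xi>0$, then $J_n^*-J^*$ lies between two positive multiples of $n^{-3}$ for all large $n$.*

Choose $\tau\in(0,\pi/2)$ with $\bar r(\sin\tau-\tau\cos\tau)=\bar\xi$. Define $\xi^*=\bar r(\sin t-t\cos\tau)$ on $[-\tau,\tau]$ and $\xi^*=\bar\xi$ on $[\tau,\pi-\tau]$. Extend it by $\xi^*(t+\pi)=-\xi^*(t)$.

This function is feasible and $C^1$, and its second derivative is piecewise smooth with four nonzero jumps. Let $E$ be the union of the two contact arcs. Integration by parts shows that the cost of a feasible $\xi$ exceeds that of $\xi^*$ by
$$\|\dot\xi-\dot\xi^*\|^2+\int_E2\bar r\sin t\,(\xi^*-\xi)\,dt.\tag{20}$$
Both terms are nonnegative, so $\xi^*$ is optimal.

The $j$-th Fourier coefficient of $\dot\xi^*$ is $j^{-2}$ times a fixed nonzero exponential sum in $j$, plus $O(j^{-3})$. The mean square of that sum over $n<j\le2n$ tends to a positive limit. The first term of (20) is thus at least a positive multiple of $n^{-3}$ for every $\xi\in\mathcal T_n$.

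For the upper bound, convolve $\xi^*$ with $n\chi(nt)/\int\chi$. The result $\xi$ is feasible and belongs to $\mathcal T_n$. The first term of (20) is at most
$$C\sum_{j\ge1}j^{-4}\min\{1,(j/n)^4\}=O(n^{-3}).$$
At a point of $E$ at distance $h$ from its boundary,
$$|\xi-\xi^*|\le Cn^{-2}\int\chi(z)\max\{|z|-nh,0\}^2dz .$$
Integrating in $h$ shows that the second term is also $O(n^{-3})$. ∎

## 6 Conclusions

For strictly feasible periodic LQ problems with a stable plant and fixed bandlimited data, one QP with $2n+1$ constrained instants gives a feasible input whose loss is $O(n^{-2})$. This order is optimal over the class. For bounded constraints on the input alone, (6) gives the exact coefficient of $n^{-2}$.

We have not determined this coefficient under general state or mixed constraints. When the sum in (6) vanishes, the theorem gives only $o(n^{-2})$.

## Appendix A. Proof of Proposition 2

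Put $D=|z|-f$. It has one sign, and we may assume that it is integrable. Its Fourier transform equals that of $|z|$, namely $-2/\omega^2$, for $|\omega|>1$. By continuity this also holds at $|\omega|=1$. Comparing Fourier coefficients gives, almost everywhere,
$$2\pi\sum_{j\in\mathbb Z}D(z+2\pi j)=\int D-4\sum_{j\ge1}\frac{\cos jz}{j^2}.\tag{A.1}$$
The right-hand side is continuous. If $D\ge0$, evaluating it at $z=0$ gives $\int D\ge2\pi^2/3$. If $D\le0$, evaluating it at $z=\pi$ gives $-\int D\ge\pi^2/3$.

For the cases of equality, put $y=z/(2\pi)$ and $S(y)=(\sin\pi y/\pi y)^2$. Define
$$H(z)=2yS(y)+\sum_{j\ge1}\big(S(y-j)-S(y+j)\big),$$
$$\frac{W(z)}{2\pi}=\frac{2\cos^2\pi y}{\pi^2}+y\sum_{j\ge0}\big(S(y-j-\tfrac12)-S(y+j+\tfrac12)\big).$$
The series converge boundedly because $\sum_{j\in\mathbb Z}S(y-j)=1$. Both functions therefore have spectrum in $[-1,1]$. The function $H$ is odd and $W$ is even. For $y>0$, the same identity gives
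$$1-H(z)=\frac{2\sin^2\pi y}{\pi^2}\Big[\frac1{2y^2}+\sum_{j\ge1}\frac1{(y+j)^2}-\frac1y\Big],$$
$$\frac{W(z)-z}{2\pi}=\frac{2y\cos^2\pi y}{\pi^2}\Big[\frac1y-\sum_{j\ge0}\frac1{(y+j+\frac12)^2}\Big].$$
The brackets are the errors of the trapezoidal and midpoint rules for the convex function $t^{-2}$ on $[y,\infty)$. They are nonnegative, and they are $O(y^{-3})$ at infinity. The first is at most $1/(2y^2)$, so $|H|\le1$.

Thus $|z|-zH$ and $W-|z|$ are nonnegative, continuous and $O(z^{-2})$ at infinity. Their periodisations are continuous, so (A.1) holds everywhere for $f=zH$ and $f=W$. The first difference vanishes on $2\pi\mathbb Z$ and the second on $\pi+2\pi\mathbb Z$. This gives equality in both bounds. ∎
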